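\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\Kw}{K_{(\cD,w)}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Surrogate Based Dequantization\\ for Quantum Q-learning}
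\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Q-learning represents action values by parameterized quantum circuits.
Rodriguez-Grasa, Jerbi, Sanz and Sweke recently gave conditions under which a
classical method, kernelized Fitted Q-Iteration, matches the best such circuit
using polynomial time and polynomially many uniform samples. We give a
self-contained proof of their theorem in about two pages. The weights of kernel
ridge regression minimize a quadratic which bounds the prediction error. We may
therefore replace them in the analysis by explicit Monte Carlo weights, and the
statistical part of the proof reduces to the variance of a sample mean. A
contraction argument then passes from regression errors to the policy. The proof
also gives somewhat more: it needs no condition on the size of the encoded
frequencies, removes the dimension and logarithmic factors from the sufficient
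batch size, and bounds the loss at every state-action pair.
\end{abstract}

\section{Introduction}\label{sec:intro}

A variational quantum learning algorithm is \textit{dequantized} when a classical
algorithm is shown to do as well with polynomial overhead. For parameterized
quantum circuits (PQCs), one way to achieve this starts from the fact that their
outputs are trigonometric sums, with frequencies fixed by the data
encoding~\cite{SSM}. A classical kernel with the same frequencies then provides a
\textit{surrogate} model class. This strategy was first developed for supervised
learning~\cite{Landman,SwekeRFF,SSG}.

Rodriguez-Grasa, Jerbi, Sanz and Sweke~\cite{RJSS} have carried it over to quantum
Q-learning~\cite{Skolik}, assuming access to uniformly random state-action pairs.
Their main result, Theorem~7.8 of Ref.~\cite{RJSS}, lists conditions under which
Fitted Q-Iteration (FQI) with Kernel Ridge Regression (KRR) efficiently finds a
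near-optimal policy. Its proof fills five appendices. Sub-Gaussian confidence
intervals~\cite{Vakili} are made uniform using a covering net and two Lipschitz
estimates. Their width is related to the maximum information gain~\cite{Srinivas},
which is bounded through determinant inequalities. The outcome is inserted into
the error propagation theorem of Ref.~\cite{Fan}, and the resulting implicit
conditions are solved for the sample size. Related analyses of Q-learning also use
information gain~\cite{Yeh}, or else Rademacher complexities and covering
numbers~\cite{HCK}.

We know of no other written proof of the theorem. The shortest one we can assemble
from the literature would combine the ridge regression bound of Mourtada and
Rosasco~\cite{MR} with an estimate of the effective dimension and an error
propagation theorem~\cite{Munos,MS,Fan}. This already avoids nets and information
gain. However, the bound of Ref.~\cite{MR} requires controlling the inverse of a
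random covariance matrix, once for the bias and once for the variance, by means of
exchangeability, the Sherman--Morrison identity and operator concavity.

\subsection{Our Contribution}

Our contribution can be summarized as follows:
\begin{center}
\textit{We prove the main theorem of Ref.~\cite{RJSS}, for the same algorithm and
every regularization parameter, from the variance of a sample mean and the
Cauchy--Schwarz, triangle and Markov inequalities.}
\end{center}
None of the tools listed above is used, and no random matrix or eigenvalue is
estimated. The only outside facts we need about reinforcement learning are the
Bellman equations.

The ideas we combine have clear precedents. That KRR weights minimize a quadratic
is the best linear prediction property of Gaussian process regression, whose link
to worst-case error is explained in Refs.~\cite{Kanagawa,Vakili}. Closest to our
regression argument is the work of Ferrari-Trecate, Williams and Opper~\cite{FWO},
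who bound Bayesian learning curves by the error of a suboptimal finite-dimensional
predictor (see also Section~3 of Ref.~\cite{SH}). We use a cruder form of their
device, with the weights of an orthogonal series estimator~\cite{Cencov}, and apply
it to a fixed target. Our propagation argument is the textbook one for the supremum
norm~\cite{BT,SY}, run in a weaker seminorm. That bounded transition densities turn
mean-square errors into uniform guarantees is due to Munos and
Szepesv\'ari~\cite{Munos,MS}. Finally, efficient evaluation of the kernel is a
result of Sweke, Shin and Gil-Fuster~\cite{SSG}, which we rederive in a few lines.

Sections~\ref{sec:rl}--\ref{sec:algo} recall the setting and the algorithm.
Section~\ref{sec:main} states the theorem and Section~\ref{sec:deq} discusses its
consequences. The complete proof is in Appendix~\ref{app:proof}.

\section{Reinforcement Learning Preliminaries}\label{sec:rl}

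Let $(\cS,\cA,P,R,\gamma)$ be a Markov decision process with states
$\cS\subseteq[0,1]^{d_\cS}$, actions $\cA\subseteq\{0,1\}^{d_\cA}$, where
$d_\cA\le|\cA|$, and discount factor $\gamma\in(0,1)$. Write $\cZ=\cS\times\cA$ and
$d=d_\cS+d_\cA$. At $z\in\cZ$ the environment returns a next state $s'\sim P(z)$
and a reward in $[-\Rm,\Rm]$ with mean $r(z)$. We set $\Vm=\Rm/(1-\gamma)$, so that
$\Rm+\gamma\Vm=\Vm$. All functions on $\cZ$ below are bounded and measurable.

The optimal Bellman operator, and that of a policy $\pi:\cS\to\cA$, are
\begin{equation}
(TQ)(z)=r(z)+\gamma\,\E_{s'\sim P(z)}\max_{a}Q(s',a),\qquad
(T^\pi Q)(z)=r(z)+\gamma\,\E_{s'\sim P(z)}Q(s',\pi(s')).
\end{equation}
The optimal action-value function $Q^*$ and the action-value function $Q^\pi$ of
$\pi$ are bounded by $\Vm$, and satisfy the Bellman equations $Q^*=TQ^*$ and
$Q^\pi=T^\pi Q^\pi$. A policy is \textit{greedy} for $Q$ if $\pi(s)$ maximizes
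$Q(s,\cdot)$ for each $s$, with ties broken in a fixed order. In that case
$T^\pi Q=TQ$.

Let $U=U(\cS)\times U(\cA)$ be the uniform distribution on $\cZ$, and put
$\|f\|_U^2=\E_{z\sim U}f(z)^2$. The loss of an action-value function is
\begin{equation}
\cL(Q)=\E_{z\sim U}|Q^*(z)-Q(z)|\;\le\;\|Q^*-Q\|_\infty .
\end{equation}

\section{PQC Models and Their Kernels}\label{sec:kernels}

A Hamiltonian data-encoding strategy $\cD$ determines a finite frequency set
$\tilde\Omega=\tilde\Omega^{(1)}\times\dots\times\tilde\Omega^{(d)}\subset\mathbb{R}^d$,
which contains $0$ and is closed under negation. Let $\omega_0,\dots,\omega_M$ list,
in any order, the zero frequency and one member of each nonzero pair $\pm\omega$.
Given nonzero weights $w=(w_0,\dots,w_M)$, define
\begin{equation}
\phi(z)=\frac{1}{\|w\|_2}
\big(w_j\cos\langle\omega_j,z\rangle,\;w_j\sin\langle\omega_j,z\rangle\big)_{j=0}^{M}.
\end{equation}
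Note that $\|\phi(z)\|_2=1$. The \textit{PQC-inspired kernel} is
\begin{equation}\label{eq:kernel}
\Kw(z,z')=\langle\phi(z),\phi(z')\rangle
=\frac{1}{\|w\|_2^2}\sum_{j=0}^M w_j^2\cos\langle\omega_j,z-z'\rangle .
\end{equation}
Its reproducing kernel Hilbert space $\cH$ consists of the functions
$g=\langle v,\phi(\cdot)\rangle$ on $\cZ$, and $\|g\|_\cH$ is the least $\|v\|_2$ in
such a representation. We set $\|g\|_\cH=\infty$ for $g\notin\cH$. Every PQC model
with encoding $\cD$ lies in $\cH$~\cite{SSM}. We write $Q^*_{(\cD,w)}$ for a
minimizer of $\cL$ over $\cH$.

The weights are \textit{induced from a symmetric matrix product state} (MPS) of bond
dimension $\chi$ if $w_j=\tilde w(\omega_j)$, where
\begin{equation}\label{eq:mps}
\tilde w(\omega)=A_1(\omega^{(1)})\cdots A_d(\omega^{(d)})=\tilde w(-\omega)
\qquad\text{for all }\omega\in\tilde\Omega .
\end{equation}
Here the $A_l(\nu)$ are real matrices of size at most $\chi\times\chi$, with
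$A_1(\nu)$ a row and $A_d(\nu)$ a column. The MPS is specified by listing these
matrices, so running times involve its local dimension
$q=\max_l|\tilde\Omega^{(l)}|$. Ref.~\cite{SSG}, from which Ref.~\cite{RJSS} takes
its running time claim, treats $q$ as a constant. In statements about running time
we allow $q$ to be polynomial in $(d_\cS,|\cA|)$, and elsewhere it is unrestricted.

\section{The Dequantization Algorithm}\label{sec:algo}

We work in the sampling model of Ref.~\cite{RJSS}.

\begin{assumption}[Sampling model]\label{as:sampling}
The learner can draw independent triples $(z_i,r_i,s_i')$, where $z_i\sim U$ and
$(r_i,s_i')$ are the reward and next state returned at $z_i$.
\end{assumption}

Given data $(z_i,y_i)_{i=1}^m$, let $K_m=(\Kw(z_i,z_j))_{i,j}$ be the Gram matrix
and let $\mathbf K_m(z)=(\Kw(z,z_i))_i$. The KRR predictor with regularization
$\lambda>0$ is a weighted sum of the labels:
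\begin{equation}\label{eq:krr}
F(z)=\sum_{i=1}^m\xi_i(z)\,y_i,\qquad
\xi(z)=(K_m+\lambda^2I)^{-1}\mathbf K_m(z).
\end{equation}
Writing $\clip$ for pointwise truncation to $[-\Vm,\Vm]$, the algorithm of
Ref.~\cite{RJSS} reads as follows.

\begin{algorithm}[H]
\caption{Kernelized Fitted Q-Iteration}\label{alg}
\begin{algorithmic}[1]
\State $\hat Q_0\gets\clip F_0$, where $F_0=0$ (or any other element of $\cH$)
\For{$k=1,\dots,K$}
  \State Draw a fresh batch $(z_i,r_i,s_i')_{i=1}^m$
  \State $y_i\gets r_i+\gamma\max_a\hat Q_{k-1}(s_i',a)$ for $i=1,\dots,m$
  \State $\hat Q_k\gets\clip F_k$, where $F_k$ is the predictor \eqref{eq:krr} for
         $(z_i,y_i)_{i=1}^m$
\EndFor
\State \textbf{return} the greedy policy $\pi_K$ for $\hat Q_K$
\end{algorithmic}
\end{algorithm}

Since $\cH$ contains the PQC models, dequantization reduces to a classical question.

\begin{question}[\cite{RJSS}]\label{q}
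When does Algorithm~\ref{alg} achieve
$\cL(Q^{\pi_K})\le\cL(Q^*_{(\cD,w)})+\epsilon$ with probability at least $1-\delta$,
using time and samples polynomial in $d_\cS$, $|\cA|$, $1/\epsilon$ and $1/\delta$?
\end{question}

\section{Complexity Bounds for Kernelized FQI}\label{sec:main}

\subsection{Assumptions}

The following assumptions are those of Ref.~\cite{RJSS}, where their plausibility
is discussed. We indicate where each enters our proof.

\begin{assumption}[Bellman closure]\label{as:closure}
$T(\clip F)\in\cH$ for every $F\in\cH$.
\end{assumption}

\textbf{Role:} This places $Q^*$ in $\cH$, and ensures finiteness of
\begin{equation}
G_K=\max_{1\le k\le K}\|T\hat Q_{k-1}\|_\cH ,
\end{equation}
which is small when the regression targets are well aligned with $w$.

\begin{assumption}[Bounded transition density]\label{as:density}
$P(z)\le\pmax\,U(\cS)$ as measures on $\cS$, for every $z\in\cZ$.
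\end{assumption}

\textbf{Role:} An error which is small under $U$ is then small on average after one
transition from \textit{any} starting point. This is used only in
Eq.~\eqref{eq:seminorm}.

\begin{assumption}[Polynomial weight decay]\label{as:decay}
There are constants $C>0$ and $p>1$ such that, with the frequencies listed in order
of decreasing weight, $w_j^2/\|w\|_2^2\le C(j+1)^{-p}$ for $0\le j\le M$.
\end{assumption}

\textbf{Role:} Most of the length of $\phi$ then lies in a few coordinates. This is
used only in Eq.~\eqref{eq:tail}.

\subsection{Complexity Bounds}

As in Ref.~\cite{RJSS}, asymptotic notation treats $\gamma$, $\Rm$, $\lambda$, $C$
and $p$ as constants.

\begin{theorem}[Algorithm~\ref{alg} is an efficient PAC learner]\label{thm:main}
Suppose that Assumptions~\ref{as:sampling}, \ref{as:density} and~\ref{as:decay}
hold. Given $\lambda,G,\epsilon>0$ and $\delta\in(0,1)$, put
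\begin{equation}\label{eq:B}
B=\Big(\frac{C}{p-1}+4(1+\lambda^2)\Big)\max\Big\{G^2,\frac{\Vm^2}{\lambda^2}\Big\},
\end{equation}
and run Algorithm~\ref{alg} with positive integers
\begin{equation}\label{eq:mK}
m\ge\Big(\frac{16\gamma^2|\cA|\,\pmax\,B}{(1-\gamma)^4\epsilon^2\delta}\Big)^{p/(p-1)},
\qquad
K\ge\frac{\log\big(8\Rm/((1-\gamma)^2\epsilon)\big)}{\log(1/\gamma)}-1 .
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $\Pr\big[\,G_K\le G\text{ and }\|Q^*-Q^{\pi_K}\|_\infty>\epsilon\,\big]\le\delta$.
\item[(b)] Under Assumption~\ref{as:closure}, $Q^*\in\cH$, and so
$\cL(Q^*_{(\cD,w)})=0$.
\item[(c)] If $w$ is induced from a symmetric MPS, then $\Kw$ can be evaluated in
$\cO(dq\chi^4)$ operations, and the algorithm runs in time $\poly(m,K,|\cA|,d,q,\chi)$.
\end{enumerate}
In particular, suppose that all four assumptions hold, and that $\pmax$ and $G_K$ are
bounded by polynomials in $(d_\cS,|\cA|)$. Then
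$m=\poly(d_\cS,|\cA|,1/\epsilon,1/\delta)$ and $K=\cO(\log(1/\epsilon))$ suffice for
\begin{equation}\label{eq:goal}
\cL(Q^{\pi_K})\le\epsilon=\cL(Q^*_{(\cD,w)})+\epsilon
\end{equation}
to hold with probability at least $1-\delta$. The running time is polynomial as well
when $w$ is induced from a symmetric MPS of polynomial bond dimension.
\end{theorem}

\begin{remark}[Comparison with Ref.~\cite{RJSS}]
The final assertion is Theorem~7.8 of Ref.~\cite{RJSS} without its Condition~4, which
limits the number and the norms of the encoding Hamiltonians. The explicit bounds of
that work are recovered too. Its Corollary~C.5 has the same condition on $K$, and
takes
\[
m=\widetilde\cO\Big(\big(|\cA|\,\pmax\max\{G_K^2,L,d_\cS\}/(\epsilon^2\delta)\big)^{p/(p-1)}\Big),
\]
where $L$ grows like $d_\cS$ times the logarithm of the largest frequency norm. In
Eq.~\eqref{eq:mK}, $L$ and $d_\cS$ are replaced by a constant and no logarithms are
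hidden. Note also that $G_K$ depends on the samples. Part~(a) is phrased so as to
apply even when $G_K\le G$ holds only on some runs.
\end{remark}

\textbf{Proof sketch.} The argument has three steps, which are combined in
Appendix~\ref{ss:combine}.

\textit{Step 1: Regression error (Appendix~\ref{ss:regression}).} Up to a factor
$\max\{G^2,\Vm^2/\lambda^2\}$, the mean squared error of KRR at $z$ is at most
$\min_x\big(\|\phi(z)-\sum_ix_i\phi(z_i)\|_2^2+\lambda^2\|x\|_2^2\big)$. We choose $x$
so that the sum is a Monte Carlo estimate of the projection of $\phi$ onto its $n$
heaviest frequencies. Truncation costs $\cO(n^{1-p})$ and sampling costs $\cO(n/m)$.

\textit{Step 2: Error propagation (Appendix~\ref{ss:propagation}).} We measure a
function by its expected size after one transition. This seminorm is controlled by
$\|\cdot\|_U$ and is contracted by the Bellman operators, so the regression errors
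add up geometrically.

\textit{Step 3: Time complexity (Appendix~\ref{ss:time}).} For MPS weights, the sum
defining the kernel factorizes into a product of $d$ small matrices.

\section{Consequences for Dequantization of Quantum Q-learning}\label{sec:deq}

Theorem~\ref{thm:main} answers Question~\ref{q}. Indeed, Eq.~\eqref{eq:goal} gives
$\cL(Q^{\pi_K})\le\cL(Q_\theta)+\epsilon$ for every PQC model $Q_\theta$, however it
was trained. This is the relative-to-best dequantization of Ref.~\cite{RJSS}, in the
setting of uniform samples.

The three requirements on $w$ identified there all remain: polynomial decay, an MPS
structure, and alignment with the Bellman targets. The size of the frequencies, on
the other hand, plays no part. The proof of part~(a) uses only that $\phi$ has unit
length and that its coordinates decay. The guarantee is also uniform over $\cZ$, so
it holds for a loss defined by any evaluation distribution, even though the training
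data are drawn from $U$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Bounding the Regression Error}\label{ss:regression}

\begin{lemma}[One regression step]\label{lem:regression}
Let $(z_i,y_i)_{i=1}^m$ be i.i.d., with $z_i\sim U$, $|y_i|\le\Vm$ and
$\E[y_i\mid z_i]=g(z_i)$, where $\|g\|_\cH\le G$. Under Assumption~\ref{as:decay},
the predictor \eqref{eq:krr} satisfies
\begin{equation}
\E\|F-g\|_U^2\le B\,m^{-(p-1)/p}.
\end{equation}
\end{lemma}

\begin{proof}
For each $z$, the vector $\xi(z)$ minimizes over $x\in\mathbb{R}^m$ the convex
quadratic
\[
J_z(x)=\Big\|\phi(z)-\sum_ix_i\phi(z_i)\Big\|_2^2+\lambda^2\|x\|_2^2
=1-2x^\top\mathbf K_m(z)+x^\top(K_m+\lambda^2I)x .
\]
Write $g=\langle v,\phi(\cdot)\rangle$ with $\|v\|_2\le G$. Then
\[
F(z)-g(z)=\Big\langle v,\sum_i\xi_i(z)\phi(z_i)-\phi(z)\Big\rangle
+\sum_i\xi_i(z)\big(y_i-g(z_i)\big).
\]
Given $z_1,\dots,z_m$, the first term is fixed, while the $y_i-g(z_i)$ are
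independent and centered, with variance at most $\Vm^2$. Applying Cauchy--Schwarz to
the first term, we get
\begin{equation}\label{eq:min}
\E\big[(F(z)-g(z))^2\,\big|\,z_1,\dots,z_m\big]
\le\max\Big\{G^2,\frac{\Vm^2}{\lambda^2}\Big\}\,\min_xJ_z(x).
\end{equation}
It remains to exhibit one good $x$.

Let $n=\lceil m^{1/p}\rceil$. The coordinates of $\phi$ with $j<n$ span a subspace of
$L^2(U)$ of dimension $N\le2n$. Take an orthonormal basis $e_1,\dots,e_N$ of this
subspace, and set
\[
h(z,z')=\sum_{l=1}^Ne_l(z)e_l(z'),\qquad
\bar\phi(z)=\E_{z'\sim U}\big[h(z,z')\phi(z')\big].
\]
By orthonormality, $\E_{z\sim U}\E_{z'\sim U}\,h(z,z')^2=N$. Each coordinate of
$\bar\phi$ is the orthogonal projection of the corresponding coordinate of $\phi$
onto the subspace. The residual vanishes for $j<n$, and for $j\ge n$ its norm is at
most that of the coordinate. Hence
\begin{equation}\label{eq:tail}
\E_{z\sim U}\|\phi(z)-\bar\phi(z)\|_2^2\le\sum_{j\ge n}\frac{w_j^2}{\|w\|_2^2}
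\le C\int_n^\infty t^{-p}\,dt=\frac{C\,n^{1-p}}{p-1}.
\end{equation}
Now choose $x_i=h(z,z_i)/m$. For fixed $z$, the sum $\sum_ix_i\phi(z_i)$ is the
average of $m$ i.i.d.\ vectors $h(z,z_i)\phi(z_i)$, which have mean $\bar\phi(z)$ and
squared length $h(z,z_i)^2$. Its variance is therefore at most
$\E_{z'\sim U}\,h(z,z')^2/m$, which is also the value of $\E\|x\|_2^2$. Thus
\[
\E J_z(x)\le\|\phi(z)-\bar\phi(z)\|_2^2+\frac{1+\lambda^2}{m}\,\E_{z'\sim U}\,h(z,z')^2 .
\]
Averaging over $z\sim U$ and using Eqs.~\eqref{eq:min} and~\eqref{eq:tail} gives
\[
\E\|F-g\|_U^2\le\max\Big\{G^2,\frac{\Vm^2}{\lambda^2}\Big\}
\Big(\frac{C\,n^{1-p}}{p-1}+\frac{2n(1+\lambda^2)}{m}\Big).
\]
The lemma follows since $m^{1/p}\le n\le2m^{1/p}$.
\end{proof}

\subsection{Propagating the Error}\label{ss:propagation}

\begin{lemma}[From regression errors to the policy]\label{lem:propagation}
Under Assumption~\ref{as:density}, and with $\kappa=\sqrt{|\cA|\,\pmax}$, every run
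of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:propagation}
\|Q^*-Q^{\pi_K}\|_\infty\le\frac{2\gamma}{1-\gamma}
\Big(2\gamma^K\Vm+\kappa\sum_{k=1}^K\gamma^{K-k}\|\hat Q_k-T\hat Q_{k-1}\|_U\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\pi=\pi_K$. The seminorm
$\|f\|_P=\sup_{z}\E_{s'\sim P(z)}\max_a|f(s',a)|$ satisfies
\begin{equation}\label{eq:seminorm}
\|f\|_P\le\|f\|_\infty,\qquad
\|f\|_P^2\le\sup_z\E_{s'\sim P(z)}\sum_af(s',a)^2\le\kappa^2\|f\|_U^2 ,
\end{equation}
where the second chain uses Cauchy--Schwarz and then Assumption~\ref{as:density}.
Directly from the definitions,
\begin{equation}\label{eq:contraction}
\|Tf-Tf'\|_\infty\le\gamma\|f-f'\|_P,\qquad
\|T^\pi f-T^\pi f'\|_\infty\le\gamma\|f-f'\|_P .
\end{equation}
As $\hat Q_k-Q^*=(\hat Q_k-T\hat Q_{k-1})+(T\hat Q_{k-1}-TQ^*)$, these inequalities
give
\[
\|\hat Q_k-Q^*\|_P\le\kappa\|\hat Q_k-T\hat Q_{k-1}\|_U+\gamma\|\hat Q_{k-1}-Q^*\|_P .
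\]
Starting from $\|\hat Q_0-Q^*\|_P\le2\Vm$, we find that $\|\hat Q_K-Q^*\|_P$ is at
most the bracket in Eq.~\eqref{eq:propagation}. Finally, $T^\pi\hat Q_K=T\hat Q_K$,
so
\[
Q^*-Q^\pi=(TQ^*-T\hat Q_K)+(T^\pi\hat Q_K-T^\pi Q^*)+(T^\pi Q^*-T^\pi Q^\pi).
\]
Therefore
$\|Q^*-Q^\pi\|_\infty\le2\gamma\|\hat Q_K-Q^*\|_P+\gamma\|Q^*-Q^\pi\|_\infty$, and
rearranging finishes the proof.
\end{proof}

\subsection{Time Complexity}\label{ss:time}

We prove part~(c). For $u\in\mathbb{R}^d$, let
\[
W(u)=\tilde w(0)^2+\prod_{l=1}^d\Big(\sum_{\nu\in\tilde\Omega^{(l)}}
e^{\mathrm i\nu u_l}A_l(\nu)\otimes A_l(\nu)\Big),
\]
which can be computed in $\cO(dq\chi^4)$ operations. Expanding the product and using
Eq.~\eqref{eq:mps},
\[
W(u)=\tilde w(0)^2+\sum_{\omega\in\tilde\Omega}\tilde w(\omega)^2
e^{\mathrm i\langle\omega,u\rangle}
=2\sum_{j=0}^Mw_j^2\cos\langle\omega_j,u\rangle .
\]
By Eq.~\eqref{eq:kernel}, $\Kw(z,z')=W(z-z')/W(0)$. Each of the $K$ rounds needs
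$\cO(|\cA|m^2)$ kernel evaluations and one $m\times m$ linear solve, and evaluating
$\pi_K$ at a state needs $|\cA|m$ kernel evaluations. (A nonzero $F_0$ is understood
to be efficiently computable.)

\subsection{Combining the Bounds}\label{ss:combine}

For part~(a), let $\eta_k=\|\hat Q_k-T\hat Q_{k-1}\|_U$ if
$\|T\hat Q_{k-1}\|_\cH\le G$, and $\eta_k=0$ otherwise. Condition on the first $k-1$
batches, which fixes $g=T\hat Q_{k-1}$. The pairs $(z_i,y_i)$ of round $k$ are then
i.i.d., with $|y_i|\le\Rm+\gamma\Vm=\Vm$ and $\E[y_i\mid z_i]=g(z_i)$. Since
$|g|\le\Vm$, clipping cannot move $F_k$ further from $g$. So
Lemma~\ref{lem:regression} gives $\E\eta_k^2\le Bm^{-(p-1)/p}$. By the triangle
inequality in $L^2$ and the choice of $m$, the sum $X=\sum_k\gamma^{K-k}\eta_k$
satisfies
\[
\E X^2\le\frac{B\,m^{-(p-1)/p}}{(1-\gamma)^2}
\le\delta\Big(\frac{(1-\gamma)\epsilon}{4\gamma\kappa}\Big)^2 .
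\]
By Markov's inequality, $X\le(1-\gamma)\epsilon/(4\gamma\kappa)$ with probability at
least $1-\delta$. If this holds and $G_K\le G$, then Lemma~\ref{lem:propagation} and
the choice of $K$ yield
\[
\|Q^*-Q^{\pi_K}\|_\infty\le\frac{4\gamma^{K+1}\Rm}{(1-\gamma)^2}
+\frac{2\gamma\kappa}{1-\gamma}X\le\frac\epsilon2+\frac\epsilon2 .
\]

For part~(b), the iterates $T^k0$ of the zero function are bounded by $\Vm$, so
clipping leaves them unchanged. By Assumption~\ref{as:closure} and induction they lie
in $\cH$. By Eqs.~\eqref{eq:seminorm} and~\eqref{eq:contraction} they converge
uniformly to $Q^*$. As $\cH$ is finite-dimensional, it is closed under uniform
limits, and so $Q^*\in\cH$.

The final assertion follows from (a)--(c) by taking $G$ to be the polynomial bound on
$G_K$. \qed

\end{document}
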